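# CONVEX KERNELS AND A TOPOLOGICAL SUBMERSION THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a submersion theorem for continuous mappings between Euclidean spaces. Its hypothesis is a first-order condition imposed at each point separately, with a common constant but with no continuity from point to point. The condition can be checked with convex kernels for directionally differentiable mappings, and with Michel–Penot derivatives for Lipschitzian mappings. In particular, an everywhere differentiable mapping with uniformly surjective derivatives is locally a linear projection up to homeomorphism, and its level sets are topological manifolds.

**Keywords.** Contingent cone; Convex kernel; Epiderivative; Implicit function theorem; Topological submersion.

**2020 Mathematics Subject Classification.** 49J52, 26B10, 57N15.

## 1. INTRODUCTION

Let $S\subset\mathbb R^n$ and $x\in S$. The contingent cone $T(S,x)$ and the adjacent cone $A(S,x)$ are the upper and lower limits of $(S-x)/t$ as $t\to0^+$. For $R=T$ or $A$, the convex kernel of $R$ is
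$$R^\infty(S,x):=\{v\mid v+R(S,x)\subset R(S,x)\}$$
(see [1]). Each of these four cones $R$ defines an epiderivative
$$f^R(x;v):=\inf\{r\mid (v,r)\in R(\operatorname{epi}f,(x,f(x)))\}.$$

Building on [16, 17], Ward [23] derived chain rules for $T$ and $A$ from hypotheses on their convex kernels. Such hypotheses concern only first-order behavior at one point, and they replace classical hypotheses on Clarke's cone. The classical hypotheses, however, give much more than calculus. A closed epi-Lipschitzian set is locally the epigraph of a Lipschitzian function [19], and Clarke's inverse function theorem [5, §7.1] supplies coordinates in which constraints become linear. We ask whether kernel conditions also determine the shape of a constraint set.

Throughout, $U\subset\mathbb R^n$ is open, $1\le m\le n$, and $d:=n-m$. The projections of $\mathbb R^n=\mathbb R^m\times\mathbb R^d$ are $\pi_1$ and $\pi_2$, and $\mathbb B$ is the closed Euclidean unit ball.

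**Definition 1.1.** A *chart* for $F:U\to\mathbb R^m$ is a continuous injection $\Phi$ of an open subset of $U$ into $\mathbb R^n$ with $\pi_1\circ\Phi=F$. We call $F$ a *topological submersion* if it has a chart near every point.

By invariance of domain, a chart is a homeomorphism onto an open set.

**Definition 1.2.** Let $\sigma>0$. The mapping $F$ is *$\sigma$-regular at $x$* if there are a nonempty compact convex set $\mathcal M$ of $m\times n$ matrices and an $m$-dimensional subspace $E\subset\mathbb R^n$ such that

(a) $\sup\{\operatorname{dist}(F(z)-F(z'),\mathcal M(z-z'))\mid z,z'\in x+r\mathbb B\}=o(r)$ as $r\to0^+$;

(b) $|Mv|\ge\sigma|v|$ for all $M\in\mathcal M$ and $v\in E$.

Our main result, Theorem 4.2, states that *a continuous mapping which is $\sigma$-regular at every point, for one $\sigma>0$, is a topological submersion.* Wherever such a mapping is directionally differentiable, a homeomorphism tangent to the identity transforms it into its directional derivative. The set $\mathcal M$, the subspace $E$ and the rate of convergence in (a) may vary arbitrarily with $x$.

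To our knowledge this is new even for differentiable real-valued functions of three or more variables. For $m=n$, a differentiable mapping with invertible derivatives is a local homeomorphism, with no uniformity required (Černavskii [2], Saint Raymond [20]). That result yields an implicit function theorem when one subspace $E$ serves at all points. Elekes [8] studied level sets in the plane, and Ekeland and Séré [7] obtained continuous right inverses in Banach spaces under hypotheses weaker than $C^1$. In our setting a level set need not be a graph in any direction (Remark 4.5).

To connect Definition 1.2 with convex kernels, recall that $f$ is (Hadamard) *directionally differentiable* at $x$ if $(f(x+tw)-f(x))/t$ converges locally uniformly in $w$ to a continuous function $f'(x;w)$. For real-valued $f$, both tangent cones to the epigraph are then $\operatorname{epi}f'(x;\cdot)$, so
$$f^{T^\infty}(x;v)=f^{A^\infty}(x;v)=\sup_w\,[f'(x;w+v)-f'(x;w)].\tag{1.1}$$
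The Michel–Penot derivative [14] of a locally Lipschitzian function is
$$f^\diamond(x;v):=\sup_w\limsup_{t\to0^+}\,(f(x+tw+tv)-f(x+tw))/t.$$

**Proposition 1.3.** *Each of the following conditions implies that $F$ is $\sigma$-regular at $x$.*

*(a) $F$ is differentiable at $x$ and $F'(x)\mathbb B\supset\sigma\mathbb B$.*

*(b) $F$ is directionally differentiable at $x$, the function $q(\lambda,v):=\langle\lambda,F\rangle^{T^\infty}(x;v)$ is finite, and for some $m$-dimensional subspace $E$,*
$$\min\{q(\lambda,v)\mid v\in E,\ |v|=1\}\le-\sigma\quad\text{whenever }|\lambda|=1.\tag{1.2}$$

*(c) $F$ is Lipschitzian near $x$, and (1.2) holds for $q(\lambda,v):=\langle\lambda,F\rangle^\diamond(x;v)$ and some such $E$.*

*Proof.* In (a), take $\mathcal M=\{F'(x)\}$ and $E=(\ker F'(x))^\perp$.

In (b) and (c), each $q(\lambda,\cdot)$ is finite and sublinear, and
$$\mathcal M:=\{M\mid\langle\lambda,Mv\rangle\le q(\lambda,v)\ \ \forall\lambda,v\}$$
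is compact and convex. Every sequence $t_j\to0^+$ has a subsequence along which $(F(x+t_j\,\cdot)-F(x))/t_j$ converges locally uniformly. The limit $g$ satisfies $\langle\lambda,g(w+v)-g(w)\rangle\le q(\lambda,v)$. So do the mollifications of $g$, whose derivatives therefore lie in $\mathcal M$. Hence $g(w)-g(w')\in\mathcal M(w-w')$, which gives Definition 1.2(a). By (1.2), the adjoint of $M|_E$ has least singular value at least $\sigma$ for each $M\in\mathcal M$. Since $\dim E=m$, the same is true of $M|_E$. □

For $m=1$, condition (1.2) amounts to the existence of a unit direction in which the epiderivative is at most $-\sigma$.

The proof of the main theorem has three stages. In §2 we construct retractions onto level sets. In §3 we combine them with results from controlled topology to show that certain closed sets are removable for submersions. In §4 a Baire category argument finds a removable portion in any nonempty set of bad points.

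We write $N_r(x)$ for an open ball and $d_S$ for the distance to $S$. Cubes have edges parallel to the axes, and $\lambda Q$ is the open cube concentric with $Q$ and $\lambda$ times as large. A mapping $h$ is *level-preserving* if $\pi_1\circ h=\pi_1$. A *modulus* is a nondecreasing function $\omega:(0,\delta_0]\to(0,\infty)$ with $\omega(0^+)=0$. Statements involving $\omega(\delta)$ are asserted for $\delta\le\delta_0$.

## 2. RETRACTIONS ONTO LEVEL SETS

In this section $F:U\to\mathbb R^m$ is continuous and $\sigma$-regular at every point, $y\in\mathbb R^m$ is fixed, and $f:=|F-y|$.

Suppose that $f(x)>0$, and let $e:=(F(x)-y)/f(x)$. The projections onto $E$ of the vectors $M^Te$, $M\in\mathcal M$, form a compact convex set at distance at least $\sigma$ from $0$. Thus some unit vector $v$ satisfies $\langle e,Mv\rangle\le-\sigma$ for all $M\in\mathcal M$. Linearizing the norm at $F(x)-y$, we obtain
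$$f(z+tv)\le f(z)-\sigma t+o(r)\quad\text{uniformly for }t\ge0\text{ and }z,\,z+tv\in x+r\mathbb B.\tag{2.1}$$

The direction $v$ need not depend continuously on $x$, so we deform discs by induction on their dimension instead of using a flow. A related passage from pointwise to uniform information occurs in the non-characteristic deformation lemma of sheaf theory [12]; see [22] for sheaf methods in nonsmooth analysis.

Call $(a,\beta)$ *admissible* if $a>0$, the function $\beta:\mathbb R^n\to\mathbb R$ has a Lipschitz constant less than $\sigma$, and the closure of $\{\beta>0\}$ is a compact subset of $U$. Define
$$H(a,\beta):=\{x\in U\mid\max\{f(x),a\}<a+\beta(x)\},\qquad L(a,\beta):=H(a,\beta)\cap\{f<a\}.$$
Both sets increase with $a$ and with $\beta$. A *$k$-disc* in a pair $(H,L)$ is a continuous mapping of the closed $k$-ball into $H$ that takes the boundary into $L$. It is *compressible* if it is homotopic in $H$, with its boundary fixed, to a mapping into $L$.

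We will use the following *carrier principle*. Suppose that pairs $(H_\Delta,L_\Delta)$ are assigned to the simplices of a locally finite complex of dimension at most $k$, that they increase with $\Delta$, and that all their discs of dimension at most $k$ are compressible. Then any continuous $\gamma$ with $\gamma(\Delta)\subset H_\Delta$ has a homotopy with $\gamma_0=\gamma$, $\gamma_s(\Delta)\subset H_\Delta$ and $\gamma_1(\Delta)\subset L_\Delta$. The homotopy may be stationary on a subcomplex whose simplices already satisfy $\gamma(\Delta)\subset L_\Delta$. This follows by induction on skeleta, since $(\Delta\times\{0\})\cup(\partial\Delta\times[0,1])$ is a ball with boundary $\partial\Delta\times\{1\}$.

**Lemma 2.1.** *If $(a,\beta)$ is admissible, every disc in $(H(a,\beta),L(a,\beta))$ is compressible.*

*Proof.* Let $k\ge0$, and assume the assertion for all admissible pairs in dimensions less than $k$. Suppose that $(H,L):=(H(a,\beta),L(a,\beta))$ contains an incompressible $k$-disc $\gamma^0$. Choose $0<\alpha<\tau<\sigma$ with $\beta$ being $\alpha$-Lipschitzian. For $\theta\in(0,a)$ set
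$$b:=a-\theta,\qquad\psi:=\max\{f,b\},\qquad Z:=\{x\in U\mid\psi(x)\le a+\beta(x)-2\theta\}.$$
The set $Z$ is a compact subset of $H$. Fix $\theta$ so small that $\gamma^0$ lies in $Z$ and $f<b$ on its boundary.

For $x\in Z$ and $0<\varepsilon\le\theta$, let $\beta_{x,\varepsilon}:=\psi(x)+\varepsilon-b-\tau|\cdot-x|$. Since $\beta_{x,\varepsilon}\le\beta$, the pair $(b,\beta_{x,\varepsilon})$ is admissible and
$$C(x,\varepsilon):=H(b,\beta_{x,\varepsilon})=\{z\in U\mid\psi(z)+\tau|z-x|<\psi(x)+\varepsilon\}\subset H.$$
Call a $k$-disc *essential* if it is incompressible in $(H,L)$ and $f<b$ on its boundary. Call $x\in Z$ a *peak* if every $C(x,\varepsilon)$ contains an essential disc. We have $C(x',\varepsilon/2)\subset C(x,\varepsilon)$ for $x'$ near $x$, so the peaks form a compact set.

We claim that every essential disc $\gamma$ in $Z$ passes through a peak. If not, compactness gives an $\varepsilon$ such that no $C(x,\varepsilon)$ with $x$ on $\gamma$ contains an essential disc. Triangulate the $k$-ball so finely that $|\psi(x)-\psi(x')|+\tau|x-x'|<\varepsilon/2$ on the image of each simplex. To a simplex $\Delta$ assign the pair $(H_\Delta,L_\Delta)$ defined by $b$ and $\max_w\beta_{\gamma(w),\varepsilon/2}$, where $w$ ranges over the vertices of $\Delta$. For each such vertex,
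$$\gamma(\Delta)\subset H_\Delta\subset C(\gamma(w),\varepsilon).$$
Apply the carrier principle on the $(k-1)$-skeleton, keeping the boundary of the ball fixed. For each $k$-simplex $\Delta$, we obtain a disc parametrized by $(\Delta\times\{0\})\cup(\partial\Delta\times[0,1])$. It lies in some $C(\gamma(w),\varepsilon)$ and has $f<b$ on its boundary, so it is compressible in $(H,L)$. The homotopy therefore extends over all $k$-simplices to a compression of $\gamma$. This contradiction proves the claim.

In particular, peaks exist. Let $x$ be a peak at which $\psi$ is least. Then $f(x)\ge a$, since otherwise $C(x,\varepsilon)\subset L$ for small $\varepsilon$. Take $v$ as in (2.1) and put $\varepsilon:=(\tau-\alpha)r/2$. Choose $r$ so small that $\varepsilon\le\theta$, the error in (2.1) is at most $\varepsilon$, and $x+r\mathbb B\subset H\cap\{f>b\}$. The mappings
$$h_s(z):=z+s\max\{r-|z-x|,0\}\,v,\qquad0\le s\le1,$$
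take $x+r\mathbb B$ into itself and fix its complement. For $z\in C(x,\varepsilon)$ we have
$$\psi(h_1(z))+\alpha|h_1(z)-x|\le\psi(z)+\tau|z-x|-(\tau-\alpha)r+\varepsilon<\psi(x).$$
The first inequality follows from (2.1) if $|z-x|\le r$, and is immediate otherwise.

Now let $\gamma$ be an essential disc in $C(x,\varepsilon)$. The homotopy $h_s\circ\gamma$ stays in $H$ and fixes the boundary, so $h_1\circ\gamma$ is essential. By the last display it lies in $Z\cap\{\psi<\psi(x)\}$. It passes through a peak, contrary to the choice of $x$. □

**Definition 2.2.** A continuous mapping $F$ on an open set $W$ is *$\kappa$-retractive* if, for every $y$, there is a continuous mapping
$$\rho_y:\{x\in W\mid\kappa|F(x)-y|<\operatorname{dist}(x,\mathbb R^n\setminus W)\}\to F^{-1}(y)$$
with $|\rho_y(x)-x|\le\kappa|F(x)-y|$.

This property passes to open subsets and is invariant under a common rescaling of domain and range. If $\Psi:W\to\mathbb R^n$ is $\Lambda$-bi-Lipschitzian, then $F\circ\Psi^{-1}$ is $\Lambda\kappa$-retractive on $\Psi(W)$.

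**Proposition 2.3.** *A continuous mapping that is $\sigma$-regular at every point of $U$ is $(6/\sigma)$-retractive.*

*Proof.* Let $D$ be the required domain of $\rho_y$. Choose a locally finite triangulation of $D\cap\{f>0\}$ such that any two points $x,x'$ of a simplex satisfy
$$f(x')\le\tfrac54f(x),\qquad|x-x'|\le f(x)/(8\sigma).$$
To a simplex $\Delta$ with vertices $w$ assign the admissible pair
$$a_\Delta:=\max_w f(w)/3,\qquad\beta_\Delta:=\max_w\big(f(w)-\tfrac\sigma2|\cdot-w|\big).$$
Since $\frac13+\frac{15}{16}>\frac54$, we have $\Delta\subset H(a_\Delta,\beta_\Delta)$. Lemma 2.1 and the carrier principle give a continuous $\eta$ with $\eta(\Delta)\subset L(a_\Delta,\beta_\Delta)$. Consequently
$$f(\eta(x))\le f(x)/2,\qquad|\eta(x)-x|\le3f(x)/\sigma.$$
Extended by the identity on $\{f=0\}$, the mapping $\eta$ is continuous and takes $D$ into $D$. Its iterates converge locally uniformly to a mapping $\rho_y$ with the required properties. □

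## 3. REMOVABLE SETS FOR SUBMERSIONS

In this section we show that a retractive mapping which is a submersion off a closed set, and is close enough to $\pi_1$ near that set, is a submersion across it. We need three known results, all trivial for $d=0$. The first was used to recognize fiber bundles in [3, 13], and the use of the second to glue charts goes back to [4, 21].

A continuous mapping $p:V\to\mathbb R^d$ is a *$\delta$-equivalence over $Y$* if there is a continuous $g:Y\to V$ with two properties. First, $|p\circ g-\mathrm{id}|\le\delta$. Second, $g\circ p|_{p^{-1}(Y)}$ is homotopic in $V$ to the inclusion, along tracks whose images under $p$ have diameter at most $\delta$.

**Theorem 3.1.** (Local $\alpha$-approximation theorem) *Given $d$, $0<r_1<r_2<r_3$ and $\varepsilon>0$, there is a $\delta>0$ with the following property. If $V$ is a topological $d$-manifold without boundary, and $p:V\to N_{r_3}(0)\subset\mathbb R^d$ is proper and a $\delta$-equivalence over $N_{r_2}(0)$, then there is an embedding $\zeta:p^{-1}(N_{r_1}(0))\to\mathbb R^d$ with $|\zeta-p|\le\varepsilon$.*

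The case $d=1$ is elementary. The theorem is due to Chapman and Ferry [3] for $d\ge5$ and to Jakobsche [10, 11] for $d=2,3$, where the case $d=3$ uses Perelman's proof of the Poincaré conjecture [15]. It is often quoted globally, but it is proved one small handle at a time, using the equivalence only near that handle.

For $d=4$ see Ferry and Weinberger [9]. The local form in that dimension follows from the case $d=5$ and Quinn's controlled $h$-cobordism theorem [18], which is also local. Indeed, let $\phi$ be an embedding within $\delta'$ of $p\times\mathrm{id}_{\mathbb R}$. Over a ball, the set $\{(x,s)\mid s\ge0,\ \phi_5(x,s)\le2\delta'\}$ is a cobordism from $V$ to that ball. Moving along the $s$-lines or the $\phi_5$-lines, and truncating along the other family, deforms it to either end with tracks of size $O(\delta')$. Quinn's theorem gives a product structure with small tracks, and hence $\zeta$.

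**Theorem 3.2.** (Edwards and Kirby [6], Theorem 5.1) *Let $K$ be a compact subset of an open set $V\subset\mathbb R^d$, and let $D_1,\dots,D_q$ be closed sets with open neighborhoods $V_1,\dots,V_q$. For every $\varepsilon>0$ there is a $\delta>0$ with the following property. To each embedding $h:V\to\mathbb R^d$ with $|h-\mathrm{id}|\le\delta$ and each $t\in[0,1]$, one can assign a homeomorphism $e(h,t)$ of $\mathbb R^d$, continuously in the compact-open topologies, so that*

*(a) $|e(h,t)-\mathrm{id}|\le\varepsilon$, $e(h,0)=\mathrm{id}$, and $e(h,1)=h$ on $K$;*

*(b) $e(h,t)=\mathrm{id}$ on $D_j$ whenever $h=\mathrm{id}$ on $V\cap V_j$.*

In terms of the deformation $h_t$ of $h$ constructed in [6], $e(h,t)$ is $h\circ h_t^{-1}$ extended by the identity.

**Theorem 3.3.** (Siebenmann [21], §6) *Let $F:W\to\mathbb R^m$ be a topological submersion and $K\subset F^{-1}(y)$ a compact set. There are an open neighborhood $Y$ of $y$, an open neighborhood $V$ of $K$ in $F^{-1}(y)$, and an open embedding $\varphi:Y\times V\to W$ with $F(\varphi(y',x))=y'$ and $\varphi(y,x)=x$.*

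We first deduce a level-preserving extension property.

**Lemma 3.4.** *Let $C$ be a compact subset of an open set $D\subset\mathbb R^n$. There is a modulus $\omega$ such that every level-preserving embedding $h:D\to\mathbb R^n$ with $|h-\mathrm{id}|\le\delta$ agrees on $C$ with a level-preserving homeomorphism $\tilde h$ of $\mathbb R^n$ satisfying $|\tilde h-\mathrm{id}|\le\omega(\delta)$.*

*Proof.* Cover $C$ by open cubes $Q_l=P_l\times K_l$, $l=1,\dots,q$, with $4Q_l\subset D$. Fix $2=\mu_0>\dots>\mu_q=1$. Starting from $h_0=h$, we construct level-preserving embeddings $h_l$ of $D$ that equal the identity on $\mu_lQ_j$ for all $j\le l$.

Given $h_{l-1}$, write $h_{l-1}(u,z)=(u,h^u(z))$. Use Theorem 3.2 with $K=\overline{2K_l}$ and $V=3K_l$, and with $D_j=\overline{\mu_lK_j}$ and $V_j=\mu_{l-1}K_j$ for $j<l$. Let $\chi:\mathbb R^m\to[0,1]$ be continuous, equal to $1$ on $2P_l$, and supported in $3P_l$. Define
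$$e_l(u,z):=\big(u,\,e(h^u,\chi(u))(z)\big)\quad\text{for }u\in3P_l,$$
and let $e_l$ be the identity elsewhere. Then $h_l:=e_l^{-1}\circ h_{l-1}$ is the identity on $2Q_l$ by (a), and on the earlier cubes $\mu_lQ_j$ by (b).

The errors in these finitely many steps tend to $0$ with $\delta$, uniformly in $h$. We may take $\tilde h:=e_1\circ\dots\circ e_q$. □

The next lemma produces a chart of definite size from charts whose sizes are unknown.

**Lemma 3.5.** *Let $b:=3m+2$. For every $\kappa>0$ there is a modulus $\omega$ with the following property. If $F$ is a $\kappa$-retractive topological submersion on $N_{4b}(0)$ and $|F-\pi_1|\le\delta$, then $F$ has a chart $\Phi$ on $N_1(0)$ with $|\Phi-\mathrm{id}|\le\omega(\delta)$.*

*Proof.* Assume $\delta<1$ and $2\kappa\delta<1$. For $Y\subset N_2(0)\subset\mathbb R^m$, put
$$X(Y,c):=\{x\in N_{4b}(0)\mid F(x)\in Y,\ |\pi_2x|<c\}.$$

*Step 1: one level.* Let $|y|<2$ and $V_y:=X(\{y\},3b)$. This is a $d$-manifold. Its points $(u,z)$ satisfy $|u-y|\le\delta$, so they lie in $N_{4b-2}(0)$, and $\pi_2:V_y\to N_{3b}(0)$ is proper.

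If $|u-y|\le\delta$ and $|z|<2b$, then $\rho_y(u,z)$ is defined, lies within $2\kappa\delta$ of $(u,z)$, and belongs to $V_y$. The mapping $g(z):=\rho_y(y,z)$ and the homotopy $\rho_y((1-s)u+sy,z)$ show that $\pi_2|_{V_y}$ is a $4\kappa\delta$-equivalence over $N_{2b}(0)$. Theorem 3.1 gives an embedding $\zeta_y$ of $X(\{y\},b)$ into $\mathbb R^d$ with $|\zeta_y-\pi_2|\le\varepsilon_0$. Here $\varepsilon_0>0$ is independent of $F$ and $y$ and tends to $0$ with $\delta$.

*Step 2: nearby levels.* Apply Theorem 3.3 to $K:=V_y\cap\{|\pi_2|\le b-\frac12\}$. By compactness, a small enough open neighborhood $Y$ of $y$ satisfies
$$X(Y,b-1)\subset\varphi(Y\times K),\qquad|\varphi(y',x)-x|\le\varepsilon_0\ \text{ on }Y\times K.$$
Setting $\zeta(\varphi(y',x)):=\zeta_y(x)$, we obtain a chart $(F,\zeta)$ on $X(Y,b-1)$ with $|\zeta-\pi_2|\le2\varepsilon_0$.

The sets $Y$ cover $N_2(0)$. Since this ball has dimension $m$, the cover has a refinement consisting of $m+1$ families of pairwise disjoint open sets. Taking the union of each family, we get open sets $Y_0,\dots,Y_m$ that cover $N_2(0)$, with a chart of the same accuracy on each $X(Y_i,b-1)$.

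*Step 3: merging.* Let $(F,\zeta)$ and $(F,\zeta')$ be charts on $X(Y,c)$ and $X(Y',c)$, where $4\le c\le b-1$ and $\zeta,\zeta'$ are within $\varepsilon<1$ of $\pi_2$. For $y\in Y$, the set $\zeta(X(\{y\},c))$ is open. Its intersection with $N_{c-1}(0)$ is relatively closed by properness, and it contains $\zeta(\rho_y(y,0))$. So it is all of $N_{c-1}(0)$.

For $y\in Y\cap Y'$ we may therefore define
$$h_y(z):=\zeta'\big((F,\zeta)^{-1}(y,z)\big),\qquad z\in N_{c-1}(0).$$
This embedding depends continuously on $y$ and is within $2\varepsilon$ of the identity. Let $\chi:Y\cup Y'\to[0,1]$ be continuous, equal to $0$ near $Y\setminus Y'$ and to $1$ near $Y'\setminus Y$. Using Theorem 3.2 with $K=(c-2)\mathbb B$, set
$$\zeta''(x):=e\big(h_{F(x)},\chi(F(x))\big)(\zeta(x)),\qquad x\in X(Y\cap Y',c-3).$$
This equals $\zeta$ where $\chi=0$ and $\zeta'$ where $\chi=1$, and it is injective on each level. Hence it extends to give a chart $(F,\zeta'')$ on $X(Y\cup Y',c-3)$, whose error tends to $0$ with $\varepsilon$.

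After $m$ mergers we have a chart on $X(N_2(0),1)$, and this set contains $N_1(0)$. □

**Proposition 3.6.** *For every $\kappa>0$ there is a $\delta(\kappa)>0$, depending also on $m$ and $n$, with the following property. Let $F$ be $\kappa$-retractive on an open set $W$, let $S\subset\mathbb R^n$ be closed, and let $\bar x\in S\cap W$. Suppose that $F$ is a topological submersion on $W\setminus S$ and*
$$|F-\pi_1|\le\delta(\kappa)\,d_S\quad\text{on }W.$$
*Then $F$ has a chart $\Phi$ near $\bar x$. If moreover $S=\{\bar x\}$ and $F(x)-\pi_1x=o(|x-\bar x|)$, we can arrange that $\Phi(x)-x=o(|x-\bar x|)$.*

*Proof.* Suppose that $|F-\pi_1|\le\delta d_S$. We will impose finitely many smallness conditions on $\delta$, depending only on $\kappa$, $m$ and $n$.

For a closed dyadic cube $Q$ of side $\ell_Q$, let $B_Q$ be the concentric open ball of radius $20b\sqrt n\,\ell_Q$. Consider the maximal cubes with $\operatorname{dist}(Q,S)\ge\nu\ell_Q$. They cover $\mathbb R^n\setminus S$, and for a large constant $\nu=\nu(m,n)$,
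$$\nu\ell_Q/2\le d_S\le4\nu\ell_Q\quad\text{on }B_Q.$$
Keep only the cubes with $B_Q\subset W$. These cover $N\setminus S$ for some open neighborhood $N\subset W$ of $\bar x$. By Lemma 3.5, rescaled, $F$ has a chart $\Phi_Q$ on $10Q$ with $|\Phi_Q-\mathrm{id}|\le\omega(\delta)\ell_Q$, for a fixed modulus $\omega$.

If $10Q$ meets $10Q'$, then $\ell_Q/8\le\ell_{Q'}\le8\ell_Q$. So the number of such $Q'$ is bounded, and they form only finitely many configurations up to translation and dilation. Color the cubes with $J=J(m,n)$ colors so that cubes of one color have disjoint enlargements $10Q$. Let $O_k(\lambda)$ be the union of the cubes $\lambda Q$ with color at most $k$, and put $\lambda_k:=1+1/(k+1)$.

We construct charts $\Phi_k$ on $O_k(\lambda_k)$ and moduli $\omega_k$, the latter depending only on $\kappa$, $m$ and $n$, such that
$$|\Phi_k-\mathrm{id}|\le\omega_k(\delta)\,d_S.\tag{3.1}$$
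For $k=0$ the domain is empty. Given $\Phi_k$, fix $\lambda_{k+1}<\mu<\mu'<\lambda_k$. For $Q$ of color $k+1$, let
$$C:=\overline{4Q\cap O_k(\mu)},\qquad D:=5Q\cap O_k(\mu').$$
For small $\delta$, Brouwer's theorem gives $\Phi_Q(10Q)\supset5Q$, and also $\Phi_Q^{-1}(D)\subset O_k(\lambda_k)$. Thus $h:=\Phi_k\circ\Phi_Q^{-1}$ is a level-preserving embedding of $D$, close to the identity relative to $\ell_Q$.

Only finitely many pairs $(C,D)$ occur up to translation and dilation, so Lemma 3.4 applies with a common modulus. It gives a chart $\Phi_Q':=\tilde h\circ\Phi_Q$ on $10Q$. For small $\delta$, $\Phi_Q$ maps $3Q\cap O_k(\lambda_{k+1})$ into $C$, so $\Phi'_Q=\Phi_k$ on that set.

Define $\Phi_{k+1}$ to be $\Phi_k$ on $O_k(\lambda_{k+1})$ and $\Phi_Q'$ on each $\lambda_{k+1}Q$ of color $k+1$. It is continuous and satisfies an estimate (3.1). To check injectivity, let $\Phi_{k+1}(x)=\Phi_{k+1}(x')$. If both points lie in $O_k(\lambda_{k+1})$, they coincide. Otherwise we may assume $x\in\lambda_{k+1}Q$ with $Q$ of color $k+1$. Then
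$$|x-x'|\le\omega_{k+1}(\delta)\,(2d_S(x)+|x-x'|),$$
which forces $x'\in3Q$ when $\delta$ is small. There $\Phi_{k+1}$ agrees with $\Phi'_Q$, so again $x=x'$.

Finally, require $\omega_J(\delta)\le1/2$. Let $\Phi:=\Phi_J$ on $N\setminus S$ and $\Phi:=\mathrm{id}$ on $N\cap S$. By (3.1), $\Phi$ is continuous and takes no point of $N\setminus S$ into $S$, so it is injective. Since $F=\pi_1$ on $S\cap W$, it is a chart.

For the last assertion, apply Lemmas 3.5 and 3.4 at each cube with the error that actually occurs there, in place of the common bound. The relative errors of the $\Phi_Q$ then tend to $0$ as $Q$ approaches $\bar x$. By induction on $k$, so do those of the $\Phi_k$. □

## 4. THE SUBMERSION THEOREM

In this section we reduce the main theorem to Proposition 3.6. The following lemma provides the necessary change of coordinates.

**Lemma 4.1.** *Given a nonempty compact convex set $\mathcal M$ of $m\times n$ matrices and $\eta>0$, there is an $\varepsilon>0$ with the following property. Let $S$ be closed, $\bar x\in S$, and $F$ continuous on $S+r_0\mathbb B$. Suppose that*
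$$F(z)-F(z')\in\mathcal M(z-z')+\varepsilon r\mathbb B\qquad\forall r\in(0,r_0],\ \forall z,z'\in s+r\mathbb B\tag{4.1}$$
*for every $s\in S$. Then there is a mapping $G$ on $W:=N_{r_0/3}(\bar x)$ with $|G-F|\le\eta\,d_S$ and*
$$G(x)-G(x')\in\mathcal M(x-x')+\eta|x-x'|\mathbb B\qquad\forall x,x'\in W.\tag{4.2}$$

*Proof.* Fix a smooth probability density $\varphi$ supported in $\mathbb B$. For $0<\theta<1/4$, put $\varepsilon:=\theta^3$ and
$$\Gamma(x,t):=\int F(x+tw)\varphi(w)\,dw,\qquad G(x):=\Gamma(x,\theta d_S(x)).$$
Then $G$ is continuous and equals $F$ on $S\cap W$. Below, $c$ denotes constants that depend only on $\varphi$ and $\mathcal M$.

Let $x\in W\setminus S$ and $t:=\theta d_S(x)$. Apply (4.1) at a nearest point of $S$, with $r=2d_S(x)$. Its error term on $x+2t\mathbb B$ is at most $2\theta^2t$, so the oscillation of $F$ on that ball is at most $ct$. It follows that
$$|G(x)-F(x)|\le c\theta d_S(x),\qquad|\partial_t\Gamma(x,t)|\le c,\qquad|D_x^2\Gamma(\cdot,t)|\le c/t\ \text{ on }x+t\mathbb B.$$
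For a unit vector $v$, averaging (4.1) gives
$$\Gamma(x+\theta tv,t)-\Gamma(x,t)\in\theta t\,\mathcal Mv+2\theta^2t\,\mathbb B.$$
By Taylor's formula, $D_x\Gamma(x,t)v\in\mathcal Mv+c\theta\mathbb B$.

Since $d_S$ is $1$-Lipschitzian, $G$ is locally Lipschitzian off $S$. Along any line of direction $v$, its derivative lies in $\mathcal Mv+c\theta\mathbb B$ almost everywhere off $S$. Choose $\theta$ so that $c\theta$ and $\theta^3$ are at most $\eta$. Integration proves (4.2) when the open segment from $x$ to $x'$ misses $S$, and (4.1) proves it when $x,x'\in S$. In general, divide the segment at its first and last points in $S$ and add the three inclusions, using the convexity of $\mathcal Mv$. □

**Theorem 4.2.** *Let $\sigma>0$, and let $F:U\to\mathbb R^m$ be continuous and $\sigma$-regular at every point of $U$.*

*(a) $F$ is a topological submersion.*

*(b) If $F$ is directionally differentiable at $\bar x\in U$, there is a homeomorphism $\Theta$ from a neighborhood of $\bar x$ onto a neighborhood of $0$ in $\mathbb R^n$ such that*
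$$F(x)=F(\bar x)+F'(\bar x;\Theta(x)),\qquad\Theta(x)=x-\bar x+o(|x-\bar x|).\tag{4.3}$$

*Proof.* By Proposition 2.3, $F$ is $\kappa$-retractive with $\kappa=6/\sigma$.

To prove (a), let $S$ be the set of points of $U$ near which $F$ has no chart. It is closed in $U$. Suppose that it is nonempty.

Consider the countably many pairs $(\mathcal M,P)$ in which $\mathcal M$ is the convex hull of finitely many rational $m\times n$ matrices, $P$ is a rational $d\times n$ matrix, and $v\mapsto(Mv,Pv)$ is invertible for every $M\in\mathcal M$. Invertibility is an open condition. Hence at each point of $U$ we can enlarge the set in Definition 1.2 to the first member of such a pair, taking $P$ close to a matrix with kernel $E$.

For each pair choose $\Lambda\ge2$ with
$$2|v|/\Lambda\le|(Mv,Pv)|\le\Lambda|v|/2\qquad\forall M\in\mathcal M,\ \forall v.$$
Put $\eta:=\min\{1,\delta(\Lambda\kappa)\}/\Lambda$, and let $\varepsilon$ be given by Lemma 4.1. For $j\ge1$, let $S(\mathcal M,P,j)$ consist of the points $s\in S$ that have distance at least $2/j$ from $\mathbb R^n\setminus U$ and satisfy (4.1) with $r_0=1/j$. These sets are closed because $F$ is continuous, and they cover $S$.

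By Baire's theorem there is a closed ball $B\subset U$, centered at some $\bar x\in S$, such that $S\cap B$ lies in a single $S(\mathcal M,P,j)$. Apply Lemma 4.1 to $S\cap B$, and restrict $G$ to an open ball $W\subset B$ about $\bar x$. By (4.2), $\Psi:=(G,P)$ is $\Lambda$-bi-Lipschitzian on $W$.

Let $S'$ be the closure of $\Psi(S\cap W)$. The mapping $\tilde F:=F\circ\Psi^{-1}$ is $\Lambda\kappa$-retractive on the open set $\Psi(W)$, and it is a topological submersion off $S'$. For $x'=\Psi(x)$,
$$|\tilde F(x')-\pi_1x'|=|F(x)-G(x)|\le\eta\,d_{S\cap W}(x)\le\delta(\Lambda\kappa)\,d_{S'}(x').$$
Proposition 3.6 gives a chart $\Phi$ for $\tilde F$ near $\Psi(\bar x)$. Then $\Phi\circ\Psi$ is a chart for $F$ near $\bar x$, although $\bar x\in S$. Therefore $S$ is empty.

To prove (b), assume $\bar x=0$ and $F(0)=0$, and let $g:=F'(0;\cdot)$. Take $\mathcal M$ and $E$ from Definition 1.2 at $0$, and let $P$ be a $d\times n$ matrix with kernel $E$. Since $g(w)-g(w')\in\mathcal M(w-w')$, the mapping $\Psi:=(g,P)$ is a bi-Lipschitzian homeomorphism of $\mathbb R^n$. We have $F(\Psi^{-1}(x))=\pi_1x+o(|x|)$.

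By (a), Proposition 3.6 applies to $F\circ\Psi^{-1}$ on a small ball, with $S=\{0\}$. It gives a chart $\Phi(x)=x+o(|x|)$. Then $\Theta:=\Psi^{-1}\circ\Phi\circ\Psi$ satisfies $\Theta(x)=x+o(|x|)$ and $g\circ\Theta=\pi_1\circ\Phi\circ\Psi=F$. □

The first special case removes continuity of the derivative from the regular value theorem and from Ehresmann's theorem, in their topological forms.

**Corollary 4.3.** *Let $F:U\to\mathbb R^m$ be differentiable everywhere, with $F'(x)\mathbb B\supset\sigma\mathbb B$ for all $x\in U$ and one $\sigma>0$. Then every nonempty level set of $F$ is a locally flat topological submanifold of dimension $n-m$. If $F:U\to F(U)$ is proper, it is a locally trivial fiber bundle.*

*Proof.* By Proposition 1.3(a) and Theorem 4.2, $F$ has charts everywhere, and they flatten its level sets. If $F$ is proper, apply Theorem 3.3 to an entire level set. Properness ensures that $\varphi(Y\times V)=F^{-1}(Y)$ once $Y$ is small enough. □

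The second is a convex kernel counterpart of Rockafellar's theorem on epi-Lipschitzian sets.

**Corollary 4.4.** *Let $f:U\to\mathbb R$ be continuous and directionally differentiable, and let $\sigma>0$. Suppose that at every $x\in U$ the function $f^{T^\infty}(x;\cdot)$ is finite and is at most $-\sigma$ at some unit vector. Let $S:=\{f\le0\}$.*

*(a) $S$ is a topological $n$-manifold with boundary $\{f=0\}$.*

*(b) If $f(\bar x)=0$, a local homeomorphism $\Theta(x)=x-\bar x+o(|x-\bar x|)$ of $\mathbb R^n$ carries $S$ near $\bar x$ onto $T(S,\bar x)$ near $0$.*

*Assertion (a) also holds for any locally Lipschitzian $f$, directionally differentiable or not, such that at every $x\in U$ we have $f^\diamond(x;v)\le-\sigma$ for some unit vector $v$.*

*Proof.* For either derivative, replacing $f$ and $v$ by $-f$ and $-v$ leaves the value unchanged. So (1.2) holds with $E=\mathbb Rv$, and Theorem 4.2(a) gives (a).

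By (4.3), $\Theta$ carries $S$ locally onto the closed cone $\{f'(\bar x;\cdot)\le0\}$. Both $\Theta$ and its inverse have the identity as derivative at the base point, so this cone is $T(S,\bar x)$. □

**Remark 4.5.** Three examples in the plane show the scope of these results.

(a) *Level sets need not be graphs.* Let $\chi$ be smooth, equal to $2\pi$ near $0$ and to $0$ on $[1/2,\infty)$. In each disc with center $(2^{-k},0)$ and radius $4^{-k}$, $k\ge2$, let $\Psi$ be a rescaled copy of the twist $z\mapsto e^{i\chi(|z|)}z$ of the unit disc. Elsewhere let $\Psi$ be the identity.

The second coordinate $f$ of $\Psi$ is smooth off the origin, with gradient bounded away from $0$. Also $f(x)=x_2+O(|x|^2)$, so Corollary 4.3 applies. Yet every line through the center of one of the discs meets $\{f=0\}$ at least twice in that disc. Thus the level set is not a graph near $0$ in any direction, and $\{f\le0\}$ is not epi-Lipschitzian at $0$.

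(b) *The common constant $\sigma$ cannot be dropped* (compare [8]). Let
$$f(x):=x_2\,\frac{x_2^2-x_1^4}{x_2^2+x_1^4},\qquad f(0):=0.$$
Since $|f(x)-x_2|\le x_1^2$, we have $\nabla f(0)=(0,1)$. Off the origin, $x_1\partial_1f+2x_2\partial_2f=2f$, and $\partial_2f=\pm1$ wherever $f=0$. So the gradient never vanishes. The zero set consists of three curves through the origin and is not a manifold.

(c) *Without directional differentiability, $T^\infty$ and $A^\infty$ cannot replace the Michel–Penot derivative.* Let $w(s):=-\sin6\pi s$ for $|s|\le1/4$, and $w(s):=\operatorname{sgn}s$ otherwise. Put $f(x):=x_1$ for $x_2\le0$, and for $x_2>0$ put
$$f(x):=x_1+x_2w(s),\qquad s:=x_1/x_2-\tfrac14\sin\log x_2.$$
In the upper half-plane,
$$\partial_1f=1+w'(s),\qquad\partial_2f=w(s)-w'(s)\big(x_1/x_2+\tfrac14\cos\log x_2\big).$$
As $w'(s)=0$ unless $|x_1/x_2|\le1/2$, the function $f$ is Lipschitzian. If $|\partial_1f|\le0.1$, then $|w(s)|>0.99$ and $|\partial_2f|>0.99-1.1\cdot0.75>0.1$. Hence $|\nabla f|\ge0.1$ off the $x_1$-axis. Near the nonzero points of that axis, $f(x)=x_1\pm\max\{x_2,0\}$.

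At the origin, for $z_2>0$, the values $f^T(0;z)$ and $f^A(0;z)$ are the minimum and maximum of $z_1+z_2w(z_1/z_2-t)$ over $|t|\le1/4$. The minimum and maximum of $w(\xi-t)$ are nondecreasing in $\xi$. So $f^{T^\infty}(0;\cdot)$ and $f^{A^\infty}(0;\cdot)$ are both at most $-1$ at $(-1,0)$. Thus every point has a unit direction in which both kernel epiderivatives are at most $-0.1$.

However, $f\ge0$ on the boundary of $\Omega:=\{x_2>0,\ s>-1/12\}$. We have $f<0$ on the curve $s=1/12$, which lies in $\Omega$, and on the negative $x_1$-axis, which does not. Every neighborhood of $0$ therefore meets $\{f<0\}$ in a disconnected set, and $f$ has no chart near $0$.

## 5. CONCLUSION

For continuous directionally differentiable mappings in finite dimensions, the convex kernel condition of Proposition 1.3(b), imposed at all points with one constant, determines the local topology of the mapping as well as its tangent cones. Michel–Penot derivatives give a submersion theorem for Lipschitzian mappings in the same way.

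The charts obtained here are only homeomorphisms, and we do not know whether they can be made bi-Lipschitzian when $F$ is Lipschitzian. For $1<m<n$, we also do not know whether the subspace $E$ in Definition 1.2 can be replaced by the requirement that $M\mathbb B\supset\sigma\mathbb B$ for all $M\in\mathcal M$.

## REFERENCES

[1] J.-P. Aubin, H. Frankowska, Set-Valued Analysis, Birkhäuser, Boston, 1990.

[2] A.V. Černavskii, Finite-to-one open mappings of manifolds, Mat. Sb. 65 (1964) 357-369.

[3] T.A. Chapman, S. Ferry, Approximating homotopy equivalences by homeomorphisms, Amer. J. Math. 101 (1979) 583-607.

[4] J. Cheeger, J.M. Kister, Counting topological manifolds, Topology 9 (1970) 149-151.

[5] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[6] R.D. Edwards, R.C. Kirby, Deformations of spaces of imbeddings, Ann. of Math. 93 (1971) 63-88.

[7] I. Ekeland, É. Séré, A local surjection theorem with continuous inverse in Banach spaces, arXiv:2309.16906.

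[8] M. Elekes, Level sets of differentiable functions of two variables with non-vanishing gradient, J. Math. Anal. Appl. 270 (2002) 369-382.

[9] S. Ferry, S. Weinberger, Curvature, tangentiality, and controlled topology, Invent. Math. 105 (1991) 401-414.

[10] W. Jakobsche, Approximating homotopy equivalences of surfaces by homeomorphisms, Fund. Math. 118 (1983) 1-9.

[11] W. Jakobsche, Approximating homotopy equivalences of 3-manifolds by homeomorphisms, Fund. Math. 130 (1988) 157-168.

[12] M. Kashiwara, P. Schapira, Sheaves on Manifolds, Springer Verlag, Berlin, 1990.

[13] A. Lytchak, K. Nagano, Topological regularity of spaces with an upper curvature bound, J. Eur. Math. Soc. 24 (2022) 137-165.

[14] P. Michel, J.-P. Penot, A generalized derivative for calm and stable functions, Differential Integral Equations 5 (1992) 433-454.

[15] J. Morgan, G. Tian, Ricci Flow and the Poincaré Conjecture, Amer. Math. Soc., Providence, 2007.

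[16] B.J. Neuhaus, D.E. Ward, Characterizing the contingent cone's convex kernel, Pure Appl. Funct. Anal. 5 (2020) 653-669.

[17] J.-P. Penot, Variations on the theme of nonsmooth analysis: another subdifferential, In: V.F. Demyanov, D. Pallaschke (ed.), Nondifferentiable Optimization: Motivations and Applications, pp. 41-54, Springer Verlag, Berlin, 1985.

[18] F. Quinn, Ends of maps. III: Dimensions 4 and 5, J. Differential Geom. 17 (1982) 503-521.

[19] R.T. Rockafellar, Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$, Nonlinear Anal. 3 (1979) 145-154.

[20] J. Saint Raymond, Local inversion for differentiable functions and the Darboux property, Mathematika 49 (2002) 141-158.

[21] L.C. Siebenmann, Deformation of homeomorphisms on stratified sets, Comment. Math. Helv. 47 (1972) 123-163.

[22] N. Vichery, Homological differential calculus, arXiv:1310.4845.

[23] D.E. Ward, Convex kernels and tangent cone chain rules, Commun. Optim. Theory 2023 (2023) 26.
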